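# Exact Bayes and Minimax Estimation of Multichannel Signals in Gaussian Noise with a Nowhere Flat Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of vector signals, indexed by $\mathbb Z^d$, in stationary circular Gaussian noise, with no linearity restriction on the estimator. We call the noise *nowhere flat* if its spectral measure is singular to Lebesgue measure on every affine subspace of frequencies. Examples are diffuse monochromatic wave fields and, for $d=1$, all noises with singular continuous spectrum. We show that in such noise *every* stationary signal independent of the noise has a Gaussian posterior law, given the whole noisy array. No other stationary circular Gaussian noise has this property. We then derive minimax mean-squared errors (MSE) over all estimators in the limit of large arrays. For bounded inputs and a finite impulse response channel, known or uncertain, the nowhere flat part of the noise has no effect on the limiting minimax MSE, whatever its power. If all of the noise is nowhere flat, the limit has a closed form. For direct observations in such noise under an average $\ell_p$ constraint, $2<p<\infty$, the limit is the supremum of the Wiener errors of the feasible Gaussian signals. The minimax results are asymptotic, and we give neither a rate nor an efficient algorithm.

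## 1 Introduction

Sensor arrays often operate in noise that obeys a wave equation. The spectrum of such noise has no density: it lives on a curve or a surface in frequency space. A linear filter can notch out this surface, but it then also removes any signal that lies there. It is natural to ask how much a nonlinear estimator can do.

Beck, Eldar and Ben-Tal [1], extending [2], treat multichannel inputs as deterministic vectors with $\|\mathbf x_t\|\le L$. For block circulant systems, which they use to approximate block Toeplitz systems, they find the *linear* estimator with the least worst-case MSE. When the channel is known and the norm is Euclidean, it is a scaled least-squares estimator. Its risk depends on the noise spectrum only through the total least-squares error. Their comparison with nonlinear estimators is by simulation, which leaves open the minimax MSE over all estimators.

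Exact answers to that question are rare. Pinsker [3] found the asymptotic value for diagonal problems on ellipsoids, where Gaussian priors are asymptotically least favorable. For boxes and independent noise, linear estimators are within a factor $1.25$ of optimal [4]. For intersections of ellipsoids and arbitrary model matrices, Juditsky and Nemirovski [5] determine the minimax MSE up to a logarithmic factor, which in our setting grows with the size of the array. The obstacle to an exact answer is that the minimum MSE (MMSE) of a non-Gaussian signal in correlated noise usually cannot be computed.

Even deciding when the MMSE vanishes is a classical problem. Furstenberg [6] showed that a stationary signal can be recovered exactly from signal plus noise if the two processes are disjoint; see also [7, 8]. His condition fails, for example, when the signal is a clipped independent copy of the noise. In white noise, exact recovery can exhibit thresholds in the signal-to-noise ratio [9].

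The results closest in spirit to ours come from ergodic theory. By the Foiaş–Strătilă theorem [10, 11], an ergodic real process whose spectral measure is continuous and carried by a symmetrized Kronecker set is Gaussian. Lemańczyk, Parreau and Thouvenot [12] study Gaussian processes all of whose ergodic self-joinings are Gaussian. These results concern special classes of spectra and do not cover all singular continuous ones.

In this paper we identify exactly the noises for which every stationary Bayes problem is a Gaussian one. The condition is geometric: the noise spectrum must be *nowhere flat* (Definition 3.1). Our results are the following.

1. The posterior law of every stationary signal is Gaussian if and only if the noise is nowhere flat (Theorems 4.1 and 4.3). In that case the observations reveal certain information about the signal without error, and given this information the signal is Gaussian. No ergodicity, moment or spectral assumption on the signal is needed.
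2. In the block Toeplitz version of the problem of [1], the limiting minimax MSE is unchanged when the nowhere flat part of the noise is deleted. For nowhere flat noise it equals $L^2\min\{1,\rho^2/\sigma^2\}$, where $\rho$ is the total channel uncertainty and $\sigma$ is the least channel gain (Theorem 5.1).
3. For direct observations in nowhere flat noise, Gaussian priors give the exact limiting minimax MSE on $\ell_p$ balls, $2<p<\infty$ (Theorem 5.2).

The proof starts from Tweedie's formula [13], by which the posterior mean of the noise is a gradient. The coefficients of its Hermite expansion are therefore symmetric tensors. We show that stationarity forces all the nonlinear coefficients to vanish. This step uses the Balog–Szemerédi–Gowers theorem [15] and the Green–Ruzsa form of Freiman's theorem [16]. It is in the spirit of classical results on quasi-invariant measures; see [17]. Stein's identity [14] then gives Gaussianity.

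Section 2 formulates the problem. Section 3 contains the vanishing theorem for tensors. Section 4 treats the MMSE estimator, and Section 5 the minimax MSE. Examples are given in Section 6.

## 2 Problem Formulation

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e(a)=e^{2\pi ia}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbols $(\cdot)^*$ and $(\cdot)^\dagger$ denote the Hermitian conjugate and the pseudoinverse.

The inputs $\mathbf x_t\in\mathbb C^m$ and outputs $\mathbf y_t\in\mathbb C^n$ are related by

$$\mathbf y_t=\sum_{r}(\mathbf H_r+\Delta_r)\mathbf x_{t-r}+\mathbf w_t,\qquad t\in\mathbb Z^d, \tag{1}$$

where $r$ runs over a fixed finite set. The matrices $\mathbf H_r$ are known, and the unknown perturbations satisfy $\|\Delta_r\|\le\rho_r$. We put

$$\rho=\sum_r\rho_r,\qquad \widehat{\mathbf H}(\theta)=\sum_r\mathbf H_re(-r\cdot\theta),\qquad \sigma=\min_{\theta}\min_{\|\mathbf v\|=1}\|\widehat{\mathbf H}(\theta)\mathbf v\|.$$

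The noise is zero-mean, circular Gaussian and stationary, with a known matrix spectral measure $\mathbf C$:

$$E(\mathbf w_t\mathbf w_0^*)=\int_{\mathbb T^d}e(t\cdot\theta)\,d\mathbf C(\theta).$$

We write $\nu=\operatorname{Tr}\mathbf C$, and $P=\nu(\mathbb T^d)$ for the noise power.

Let $B_N=\{0,\dots,N-1\}^d$. The minimax MSE per input vector is

$$R_N(\mathbf C)=\inf_{\hat{\mathbf x}}\ \sup_{\|\mathbf x_t\|\le L,\ \|\Delta_r\|\le\rho_r}\ N^{-d}\sum_{t\in B_N}E\|\hat{\mathbf x}_t-\mathbf x_t\|^2, \tag{2}$$

where $\hat{\mathbf x}$ ranges over all measurable functions of $(\mathbf y_t)_{t\in B_N}$.

The special case $\mathbf y_t=\mathbf x_t+\mathbf w_t$ is the *denoising model*. For this model and $2<p<\infty$ we define $R_{N,p}(\mathbf C)$ in the same way, using the constraint $N^{-d}\sum_{t\in B_N}\|\mathbf x_t\|^p\le L^p$.

As a benchmark, we record the Toeplitz counterpart of the shrinkage formula of [1].

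**Proposition 2.1** *In the denoising model, under either constraint and for every $N$, the minimax MSE among linear estimators is $PL^2/(P+L^2)$.*

**Proof:** The estimator $L^2\mathbf y_t/(P+L^2)$ has at most this risk. For the lower bound, assume $P>0$ and draw $\theta$ from $\nu/P$. Given $\theta$, draw $\mathbf v$ from an orthonormal eigenbasis of $(d\mathbf C/d\nu)(\theta)$, with the eigenvalues as probabilities. Let $\zeta$ be an independent uniform phase. The signal $\mathbf x_t=L\zeta e(t\cdot\theta)\mathbf v$ is feasible, and its covariance is $L^2/P$ times that of the noise. Its best linear estimator is therefore the shrinkage above, with the stated error. □

Throughout, a *stationary signal* is a strictly stationary random field independent of $\mathbf w$. We write $\mathbf y$ for the whole array $(\mathbf y_t)_{t\in\mathbb Z^d}$. Statements about random variables hold almost surely.

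## 3 Flat Spectra and Shift-Invariant Forms

### 3.1 General Properties

**Definition 3.1** An *elementary flat measure* is the image in $\mathbb T^d$ of a probability measure that has a positive density on an affine subspace of $\mathbb R^d$ of dimension $0,1,\dots,d$. A finite measure on $\mathbb T^d$ is *nowhere flat* if it is singular to every elementary flat measure. The noise is nowhere flat if $\nu$ is.

For $d=1$, nowhere flat means singular continuous. Let $\nu_s$ be the sum of $\nu$ and its reflection. It is nowhere flat if and only if $\nu$ is.

Among the countable mixtures of elementary flat measures, choose one for which the absolutely continuous part of $\nu$ has maximal mass. Call this part $\nu^f$. The remainder $\nu^c$ is nowhere flat and singular to $\nu^f$. Restricting $\mathbf C$ to disjoint sets that carry the two parts gives

$$\mathbf C=\mathbf C^f+\mathbf C^c,\qquad \mathbf w=\mathbf w^f+\mathbf w^c, \tag{3}$$

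with independent Gaussian summands. We call them the *flat* and the *nowhere flat* parts of the noise.

The property of nowhere flat measures that we need is the following.

**Lemma 3.1** *Let $\mu$ be nowhere flat and $\theta_0\in\mathbb T^d$. No probability measure on $\{(\alpha,\beta,\gamma):\alpha+\beta+\gamma=\theta_0\}$ has all three of its pair marginals absolutely continuous with respect to $\mu\times\mu$.*

**Proof:** See Appendix A. □

### 3.2 Vanishing of Symmetric Forms

Let $\mathcal H$ and $\mathcal Z$ be real separable Hilbert spaces with orthogonal actions of $\mathbb Z^d$, both denoted by $U^t$. The spectral measure $\mu_a$ of a vector $a$ is defined by $\langle a,U^ta\rangle=\int e(t\cdot\theta)\,d\mu_a(\theta)$. A multilinear form is *invariant* if it is unchanged when the same $U^t$ is applied to all its arguments.

**Theorem 3.1** *Suppose that $\mu_a\ll\nu_s$ for every $a\in\mathcal H$.*

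1. *Let $T(a,b,c,z)$ be an invariant form on $\mathcal H^3\times\mathcal Z$ that is symmetric in $a,b,c$. Suppose that for every $a$ there is $K_a\in\mathcal H\otimes\mathcal H\otimes\mathcal Z$ with $T(a,b,c,z)=\langle K_a,b\otimes c\otimes z\rangle$. If $\nu$ is nowhere flat, then $T=0$.*
2. *Let $T(a,b,z)=\langle K_a,b\otimes z\rangle$, with $K_a\in\mathcal H\otimes\mathcal Z$, be invariant and symmetric in $a,b$. If $\nu_s$ is singular to all its nonzero translates, and $\mathcal Z$ has no nonzero invariant vector, then $T=0$.*

**Proof:** For part 1, fix $a,b,c,z$ and put

$$\Phi(t_1,t_2,t_3,t_4)=T(U^{t_1}a,U^{t_2}b,U^{t_3}c,U^{t_4}z).$$

Apply the spectral theorem to the action of $(\mathbb Z^d)^3$ on $\mathcal H\otimes\mathcal H\otimes\mathcal Z$. It shows that $\Phi(0,\cdot,\cdot,\cdot)$ is the Fourier transform of a complex measure in variables $(\beta,\gamma,\theta)$ that is absolutely continuous with respect to $\mu_b\times\mu_c\times\mu_z$. Lift this measure to the set $\alpha+\beta+\gamma+\theta=0$, and call the lift $\lambda$. By invariance, $\Phi$ is the Fourier transform of $\lambda$.

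By symmetry, we may repeat the construction with $K_b$ or $K_c$ in place of $K_a$. Uniqueness of Fourier transforms shows that the same $\lambda$ results. Projection onto any three coordinates is one-to-one on the set that carries $\lambda$. Hence the marginals of $|\lambda|$ in $(\beta,\gamma,\theta)$, $(\alpha,\gamma,\theta)$ and $(\alpha,\beta,\theta)$ are all absolutely continuous with respect to $\nu_s\times\nu_s\times\mu_z$.

Suppose $\lambda\neq0$, and disintegrate $|\lambda|$ over $\theta$. For almost every $\theta$ we obtain a probability measure on $\alpha+\beta+\gamma=-\theta$ whose three pair marginals are absolutely continuous with respect to $\nu_s\times\nu_s$. This contradicts Lemma 3.1.

For part 2, the mean ergodic theorem gives $\mu_z(\{0\})=0$. If $T\ne0$, the same argument therefore produces $\theta\ne0$ and a probability measure on $\alpha+\beta=-\theta$ with both marginals absolutely continuous with respect to $\nu_s$. Since $\nu_s$ is symmetric, it is then not singular to its translate by $-\theta$, a contradiction. □

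## 4 The MMSE Multichannel Estimator

In this section $\mathbf y=\mathbf u+\mathbf w$, where $\mathbf u$ is any $\mathbb C^n$-valued stationary signal. In model (1), $\mathbf u$ is the noiseless channel output. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. Gaussian laws are understood in the real sense and may be degenerate.

### 4.1 The Structure of the Posterior Mean

Enumerate the real coordinates of the arrays as $y_j=u_j+w_j$. Let $\mathcal H$ be the closed real span of the $w_j$ in $L^2$. We write $W(a)$ for $a\in\mathcal H$ regarded as a random variable, and define $\delta_j\in\mathcal H$ by $W(\delta_j)=w_j$. The shift acts orthogonally on $\mathcal H$, and $\mu_a\ll\nu_s$ for all $a$.

We use two standard facts [18].

* *Chaos decomposition.* The Wick products $:\!W(b_1)\cdots W(b_k)\!:$ span mutually orthogonal subspaces, $k=0,1,\dots$, whose sum is dense in $L^2(\mathbf w)$. The map from $b_1\otimes\dots\otimes b_k$ to the Wick product extends to a bounded operator on $\mathcal H^{\otimes k}$.
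* *Cameron–Martin theorem.* For $h\in\mathcal H$, let $\tilde h$ be the array with coordinates $\langle h,\delta_j\rangle$. The laws of $\mathbf w$ and $\mathbf w+\tilde h$ are equivalent, and this translation changes $W(a)$ into $W(a)+\langle a,h\rangle$.

Define
$$s(a)=E(W(a)\mid\mathbf y),\qquad a\in\mathcal H.$$
The next lemma is the key step. It says that, for a fixed signal, $s(a)$ is an affine function of the noise.

**Lemma 4.1** *Let the noise be nowhere flat. For every $a\in\mathcal H$ there are square-integrable functions $\beta(a)\in\mathbb R$ and $Aa\in\mathcal H$ of $\mathbf u$ alone such that*

$$s(a)=\beta(a)+W(Aa). \tag{4}$$

**Proof:** For $z\in L^2(\mathbf u)$ put

$$T_k(a,b_1,\dots,b_k,z)=E\big(z\,s(a):\!W(b_1)\cdots W(b_k)\!:\big).$$

This form is invariant, because $(\mathbf u,\mathbf w)$ is stationary. It is symmetric in the $b_i$. Since $\mathbf u$ and $\mathbf w$ are independent, for fixed $a$ it is a bounded linear functional on $\mathcal H^{\otimes k}\otimes L^2(\mathbf u)$. We claim that it is also symmetric in $a$ and $b_1$.

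Let $B$ be a finite box, let $\mathcal H_B$ be the span of the noise coordinates in $B$, and let $s_B(a)=E(W(a)\mid\mathbf y_B)$. Use an orthonormal basis of $\mathcal H_B$ to write $\mathbf w_B=J\gamma$, where $\gamma$ is a standard real Gaussian vector and $J$ is injective. Write $\mathbf u_B=J\xi+\mathbf u'$, with $\mathbf u'$ orthogonal to the range of $J$.

Observing $\mathbf y_B$ is the same as observing $\mathbf u'$ and $\xi+\gamma$. Given $\mathbf u'$, the vector $\xi+\gamma$ has a smooth positive density $q(\cdot\mid\mathbf u')$. Differentiating the Gaussian convolution gives Tweedie's formula
$$E(\gamma\mid\mathbf y_B)=-\nabla\log q(\xi+\gamma\mid\mathbf u').$$
Thus, for fixed $\mathbf u$, there is a smooth function $\psi$ with $s_B(a)=\partial_a\psi(\gamma)$ for all $a\in\mathcal H_B$. For almost every $\mathbf u$, its gradient is square integrable.

Let $\partial_b^*f=W(b)f-\partial_bf$. For smooth, compactly supported $f$, integration by parts gives

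$$E_\gamma(\partial_a\psi\;\partial_b^*f)=E_\gamma(f\,\partial_a\partial_b\psi)=E_\gamma(\partial_b\psi\;\partial_a^*f).$$

The equality of the outer terms extends to polynomials $f$. Indeed, for standard smooth cutoffs $\chi_R$, we have $\partial_b^*(\chi_Rf)\to\partial_b^*f$ in $L^2$.

Now $:\!W(b_1)\cdots W(b_k)\!:\;=\partial_{b_1}^*\cdots\partial_{b_k}^*1$. Taking $f=\partial_{b_2}^*\cdots\partial_{b_k}^*1$ proves the claim with $s_B$ in place of $s$, for arguments in $\mathcal H_B$. As $B$ increases to $\mathbb Z^d$, $s_B(a)\to s(a)$ in $L^2$. The claim follows by density.

For $k\ge2$, apply part 1 of Theorem 3.1 with $\mathcal Z=\mathcal H^{\otimes(k-2)}\otimes L^2(\mathbf u)$. We obtain $T_k=0$. Hence only the orders $0$ and $1$ occur in the chaos expansion of $s(a)$ given $\mathbf u$, which is (4). □

### 4.2 The Posterior Law

Let $\mathcal V$ be the intersection of the completed $\sigma$-fields generated by $\mathbf u$ and by $\mathbf y$. It consists of the events about the signal that can be decided without error from the observations. It is shift invariant and independent of $\mathbf w$.

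**Theorem 4.1 (Gaussian Posterior)** *Let $\mathbf y=\mathbf u+\mathbf w$, where $\mathbf w$ is nowhere flat stationary Gaussian noise and $\mathbf u$ is any stationary signal. Then the conditional law of $\mathbf u$ given $\mathcal V$ is Gaussian. Consequently the conditional law of $\mathbf u$ given $\mathbf y$ is Gaussian. Its mean is the optimal affine estimator computed from the conditional mean and covariance of $\mathbf u$ given $\mathcal V$.*

**Proof:** The proof has three parts. We first show that the operator $A$ in (4) is $\mathcal V$-measurable. We then invert it to identify the conditional mean of $\mathbf y$. Finally, we verify Stein's identity.

*The operator $A$.* Write $s(a)=f_a(\mathbf y)$ with $f_a$ Borel. By (4) and the Cameron–Martin theorem,

$$f_a(\mathbf y+\tilde h)-f_a(\mathbf y)=\langle Aa,h\rangle .$$

The left side is a function of $\mathbf y$, and the right side is a function of $\mathbf u$. Hence $\langle Aa,h\rangle$ is $\mathcal V$-measurable. By (4), it also equals $E(s(a)W(h)\mid\mathbf u)$. Therefore

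$$\langle Aa,h\rangle=E(s(a)W(h)\mid\mathcal V)=E(s(a)s(h)\mid\mathcal V). \tag{5}$$

Moreover $E(s(a)^2\mid\mathcal V)\le E(W(a)^2\mid\mathcal V)=\|a\|^2$. Using a countable dense rational subspace of $\mathcal H$, we may thus take $A$ to be a $\mathcal V$-measurable self-adjoint operator with $0\preceq A\preceq I$.

By approximation with simple functions, (4) and (5) remain valid for bounded $\mathcal V$-measurable random vectors $a,h$. Let $\Phi$ be a smooth function of finitely many coordinates, bounded together with its gradient. For such $a$, Gaussian integration by parts with $\mathbf u$ fixed gives

$$E(s(a)\Phi(\mathbf y)\mid\mathcal V)=E(W(a)\Phi(\mathbf y)\mid\mathcal V)=\sum_l\langle a,\delta_l\rangle\,E(\partial_l\Phi(\mathbf y)\mid\mathcal V). \tag{6}$$

*The conditional mean.* Fix $j$, and put
$$a_\varepsilon=(A+\varepsilon I)^{-1}\delta_j,\qquad \kappa=E\big((1+y_j^2)^{-1}\mid\mathcal V\big)>0.$$
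Take $\Phi=\arctan y_j$ in (6), and use (5) and the Cauchy–Schwarz inequality:

$$\kappa\langle a_\varepsilon,\delta_j\rangle\le\frac\pi2\langle Aa_\varepsilon,a_\varepsilon\rangle^{1/2}\le\frac\pi2\langle a_\varepsilon,\delta_j\rangle^{1/2}.$$

Thus $\langle(A+\varepsilon I)^{-1}\delta_j,\delta_j\rangle\le(\pi/2\kappa)^2$ for all $\varepsilon>0$. By the spectral theorem, $\delta_j=A^{1/2}q_j$ for a $\mathcal V$-measurable vector $q_j\perp\ker A$. As $\varepsilon\to0$,

$$A^{1/2}a_\varepsilon\to q_j,\qquad Aa_\varepsilon\to\delta_j,\qquad \|A^{1/2}a_\varepsilon\|\le\|q_j\|.$$

By (5) and dominated convergence, $s(a_\varepsilon)$ converges in $L^2$ on each event $\{\|q_j\|\le M\}$. Its limit $\zeta_j$ is a function of $\mathbf y$, and $E(\zeta_j^2\mid\mathcal V)=\|q_j\|^2<\infty$.

Also $W(Aa_\varepsilon)\to w_j$ in $L^2$. By (4), $\zeta_j-w_j$ is the limit in probability of $\beta(a_\varepsilon)$, so it is a function of $\mathbf u$. Hence

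$$\bar u_j:=y_j-\zeta_j=u_j-(\zeta_j-w_j)$$

is both a function of $\mathbf y$ and a function of $\mathbf u$. That is, $\bar u_j$ is $\mathcal V$-measurable.

*Stein's identity.* Put $S_{jl}=\langle q_j,q_l\rangle$. Since $\langle a_\varepsilon,\delta_l\rangle\to S_{jl}$, letting $\varepsilon\to0$ in (6) yields

$$E\big((y_j-\bar u_j)\Phi(\mathbf y)\mid\mathcal V\big)=\sum_lS_{jl}\,E(\partial_l\Phi(\mathbf y)\mid\mathcal V). \tag{7}$$

Let $\chi(c)$ be the conditional characteristic function of finitely many coordinates of $\mathbf y$. It is continuously differentiable, because the conditional second moments are finite. Taking $\Phi=\exp(i\sum_lc_ly_l)$ in (7) gives
$$\partial_j\chi(c)=\Big(i\bar u_j-\sum_lS_{jl}c_l\Big)\chi(c),$$
first for rational $c$ and then for all $c$. Hence $\chi(c)=\exp(ic\cdot\bar u-c^TSc/2)$.

Dividing by the characteristic function of the noise shows that, given $\mathcal V$, the signal is Gaussian with

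$$\text{means }\bar u_j\quad\text{and covariances }S_{jl}-\langle\delta_j,\delta_l\rangle. \tag{8}$$

The pair $(\mathbf u,\mathbf w)$ is therefore jointly Gaussian given $\mathcal V$. Since $\mathcal V$ is determined by $\mathbf y$, the remaining assertions follow by conditioning in this Gaussian law. □

The first consequence is that nowhere flat noise has no recovery thresholds.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, if $\mathbf u$ is a function of $\mathbf u+\mathbf w$, then it is a function of $\mathbf u+c\mathbf w$ for every $c>0$.*

**Proof:** For $c<1$, add independent noise and use Fubini's theorem. For $c>1$, let $\mathcal V_c$ be the $\sigma$-field of Theorem 4.1 for the noise $c\mathbf w$. Given $\mathcal V_c$, the signal is Gaussian and is still a function of $\mathbf u+\mathbf w$. Affine estimators from $\mathbf u+\mathbf w$ therefore have arbitrarily small conditional MSE. Applying them to $\mathbf u+c\mathbf w$ multiplies this MSE by at most $c^2$. So $\mathbf u$ is determined by $\mathcal V_c$ and $\mathbf u+c\mathbf w$, and $\mathcal V_c$ is itself determined by $\mathbf u+c\mathbf w$. □

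Under one further condition, the covariance in (8) is not random.

**Corollary 4.2 (Wiener's Formula for Non-Gaussian Signals)** *Suppose in addition that $\nu_s$ is singular to all its nonzero translates, and that $\mathbf u$ is ergodic with finite variance. Then $\mathbf g=\mathbf u-E(\mathbf u\mid\mathcal V)$ is a stationary Gaussian field independent of $\mathcal V$, and*

$$E\|\mathbf u_0-E(\mathbf u_0\mid\mathbf y)\|^2=\int\operatorname{Tr}\big(\mathbf Q-\mathbf Q(\mathbf Q+\mathbf D)^\dagger\mathbf Q\big)\,d\lambda .$$

*Here $\mathbf Q$ and $\mathbf D$ are the spectral densities of the real $2n$-dimensional fields $\mathbf g$ and $\mathbf w$ with respect to a common dominating measure $\lambda$.*

**Proof:** Apply part 2 of Theorem 3.1 to $T(a,b,z)=E(z\langle Aa,b\rangle)$, with $\mathcal Z$ the zero-mean functions in $L^2(\mathbf u)$. It follows that $A$, and hence the covariance in (8), is deterministic. So $\mathbf g$ is Gaussian and independent of $\mathcal V$. Observing $\mathbf y$ amounts to observing $\mathcal V$ and $\mathbf g+\mathbf w$. The displayed integral is the Wiener error for estimating $\mathbf g_0$ from $\mathbf g+\mathbf w$. □

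### 4.3 Bounded Signals

We now allow arbitrary noise, decomposed as in (3).

**Theorem 4.2 (Exact Cancellation)** *Let $\mathbf y=\mathbf u+\mathbf w^f+\mathbf w^c$, where $\mathbf u$ is a bounded stationary signal. Then $\mathbf w^c$ is a function of $\mathbf y$.*

**Proof:** Let $\ell$ be a real linear functional of finitely many coordinates. Let $\operatorname{err}(\ell)$ be the $L^2$ distance from $\ell(\mathbf w^c)$ to the space of functions of $\mathbf y$. This is a seminorm in $\ell$, and $\operatorname{err}(\ell)^2\le E\,\ell(\mathbf w^c)^2$.

Apply Theorem 4.1 to the signal $\mathbf u+\mathbf w^f$ and the noise $\mathbf w^c$. Given $\mathbf y$, the variable $\ell(\mathbf u+\mathbf w^f)$ is Gaussian, with a random variance $v$ such that $Ev=\operatorname{err}(\ell)^2$. If $|\ell(\mathbf u)|\le M$, then for every $\tau>0$,

$$Ee^{\tau^2v/2}\le E\cosh\big(\tau\ell(\mathbf u+\mathbf w^f)\big)\le\exp\big(\tau M+\tfrac12\tau^2E\,\ell(\mathbf w^f)^2\big).$$

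Letting $\tau\to\infty$ gives $v\le E\,\ell(\mathbf w^f)^2$. Therefore

$$\operatorname{err}(\ell)^2\le\min\{E\,\ell(\mathbf w^f)^2,\;E\,\ell(\mathbf w^c)^2\}. \tag{9}$$

Let $\ell_0$ be a single coordinate. Let $\ell_1$ be the same coordinate after filtering by a scalar trigonometric polynomial $q$. Applying (9) to $\ell_1$ and to $\ell_0-\ell_1$ gives

$$\operatorname{err}(\ell_0)\le\|q\|_{L^2(\nu^f)}+\|1-q\|_{L^2(\nu^c)}.$$

Since $\nu^f\perp\nu^c$, the right side can be made arbitrarily small. □

The hypothesis of Theorem 4.1 cannot be weakened.

**Theorem 4.3** *For stationary circular Gaussian noise $\mathbf w$, the following are equivalent:*

1. *The noise is nowhere flat.*
2. *Every stationary signal $\mathbf u$ has a Gaussian conditional law given $\mathbf u+\mathbf w$.*
3. *Every bounded stationary signal $\mathbf u$ is a function of $\mathbf u+\mathbf w$.*

**Proof:** Theorem 4.1 shows that 1 implies 2. A bounded Gaussian variable is constant, so 2 implies 3. Appendix B shows that 3 implies 1. □

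## 5 The Minimax MSE for Large Arrays

We return to deterministic inputs. The link with Section 4 is a standard minimax argument.

Let $\mathcal P$ be the set of laws of $(\mathbf x,\Delta)$ that satisfy the constraints in (2) and are invariant under shifts of $\mathbf x$. In the denoising model, let $\mathcal P_p$ be the set of stationary laws with $E\|\mathbf x_0\|^p\le L^p$. For a law $\pi$ in either set, put
$$\operatorname{mmse}(\pi)=E\|\mathbf x_0-E(\mathbf x_0\mid\mathbf y)\|^2.$$

**Lemma 5.1** *We have $\lim_NR_N(\mathbf C)=\sup_{\mathcal P}\operatorname{mmse}$. For $2<p<\infty$, we have $\limsup_NR_{N,p}(\mathbf C)\le\sup_{\mathcal P_p}\operatorname{mmse}$, and $\liminf_NR_{N,p}(\mathbf C)\ge\operatorname{mmse}(\pi)$ for every ergodic $\pi$ with $E\|\mathbf x_0\|^p<L^p$.*

**Proof:** See Appendix C. □

### 5.1 Peak Constraints with Known or Unknown H

**Theorem 5.1** *Consider model (1) with $\|\mathbf x_t\|\le L$ and $\|\Delta_r\|\le\rho_r$, and let $R(\mathbf C)=\lim_NR_N(\mathbf C)$.*

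1. *For every $\mathbf C$, $R(\mathbf C)=R(\mathbf C^f)$.*
2. *If the noise is nowhere flat, then*
$$R(\mathbf C)=L^2\min\{1,\rho^2/\sigma^2\},$$
*where the minimum is read as $1$ when $\sigma=0$.*
3. *In the denoising model, $R(\mathbf C)=0$ if and only if the noise is nowhere flat.*

**Proof:** Under any $\pi\in\mathcal P$, the noiseless output is a bounded stationary signal. By Theorem 4.2, observing $\mathbf y$ is equivalent to observing $\mathbf y-\mathbf w^c$ and $\mathbf w^c$. The latter is independent of $(\mathbf x,\mathbf y-\mathbf w^c)$. Hence $\operatorname{mmse}(\pi)$ is the same for $\mathbf C$ and for $\mathbf C^f$, and part 1 follows from Lemma 5.1.

For part 2, we may now assume that there is no noise. The zero estimator has error at most $L^2$. If $\sigma>0$, then $\widehat{\mathbf H}(\theta)^\dagger$ is smooth, so it is the transfer function of a summable filter. Given $\Delta$, the error of this filter is $\mathbf x$ filtered by $\widehat{\mathbf H}^\dagger\widehat\Delta$. This transfer function has operator norm at most $\rho/\sigma$, and $\mathbf x$ is stationary given $\Delta$. The MSE is therefore at most $L^2\rho^2/\sigma^2$.

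For the lower bound, we may assume that the claimed value is positive. Choose $\theta$ and unit vectors $\mathbf v,\mathbf v'$ with $\widehat{\mathbf H}(\theta)\mathbf v=\sigma\mathbf v'$. Choose $\phi\in(0,\pi/2]$ with $\sin\phi=\min\{1,\rho/\sigma\}$. With a uniform phase $\zeta$ and an independent uniform sign, put

$$\mathbf x_t^\pm=L\zeta e^{\pm i\phi}e(t\cdot\theta)\mathbf v,\qquad \Delta_r^\pm=\mp i\sigma\sin\phi\;e^{\mp i\phi}\,\frac{\rho_r}{\rho}\,e(r\cdot\theta)\,\mathbf v'\mathbf v^*.$$

If $\sigma=0$, take $\Delta^\pm=0$. This law belongs to $\mathcal P$. For both signs the output is $L\sigma\zeta\cos\phi\;e(t\cdot\theta)\mathbf v'$. Even when $\zeta$ is revealed, the MMSE is $\|\mathbf x_0^+-\mathbf x_0^-\|^2/4=L^2\sin^2\phi$.

In part 3, sufficiency is a case of part 2. Necessity follows from Lemma 5.1 and the signal constructed in Appendix B. □

### 5.2 Average Constraints

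Under an average constraint, Gaussian signals are feasible, and they determine the answer.

**Theorem 5.2** *Consider the denoising model with nowhere flat noise, and let $2<p<\infty$. Then*

$$\lim_{N\to\infty}R_{N,p}(\mathbf C)=\sup\{\operatorname{mmse}(\mathbf g):\ \mathbf g\text{ zero-mean stationary Gaussian},\ E\|\mathbf g_0\|^p\le L^p\}. \tag{10}$$

*If $E(\mathbf w_0\mathbf w_0^*)=(P/m)\mathbf I$, which always holds for $m=1$, the limit equals*

$$\frac{Pv_p}{P+v_p},\qquad v_p=mL^2\left(\frac{\Gamma(m)}{\Gamma(m+p/2)}\right)^{2/p}. \tag{11}$$

**Proof:** Let $\gamma$ be standard Gaussian in $\mathbb R^{2m}$. A zero-mean Gaussian vector with real covariance $\mathbf S$ has $p$th norm moment $\Phi_p(\mathbf S)=E(\gamma^T\mathbf S\gamma)^{p/2}$. This function of $\mathbf S$ is convex and orthogonally invariant.

Let $\mathbf x$ have a law in $\mathcal P_p$, and put $\mathbf z=\mathbf x-E(\mathbf x\mid\mathcal V)$. Let $\mathbf g$ be the zero-mean stationary Gaussian field with the same real covariance as $\mathbf z$. The field $\mathbf z+\mathbf w$ is a function of $\mathbf y$, and applying the Wiener filter to it gives
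$$\operatorname{mmse}(\mathbf x)\le\operatorname{mmse}(\mathbf g).$$

By Theorem 4.1, given $\mathcal V$, the vector $\mathbf z_0$ is zero-mean Gaussian with some covariance $\mathbf S$. Its conditional symmetry and two applications of convexity give

$$L^p\ge E\|\mathbf x_0\|^p\ge E\|\mathbf z_0\|^p=E\,\Phi_p(\mathbf S)\ge\Phi_p(E\mathbf S)=E\|\mathbf g_0\|^p.$$

Thus $\mathbf g$ is feasible, and Lemma 5.1 gives the upper bound in (10).

Conversely, let $\mathbf g$ be feasible. Since $\nu$ has no atoms, the part of $\mathbf g$ with atomic spectrum is recovered exactly by linear filtering. Removing that part preserves the MMSE and does not increase the $p$th moment. The remaining Gaussian field has a continuous spectrum and is therefore ergodic. Scaling it by $1-\varepsilon$ makes the moment inequality strict and multiplies its Wiener error by at least $(1-\varepsilon)^2$. Lemma 5.1 now gives the lower bound.

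To obtain (11), let $v=E\|\mathbf g_0\|^2$. Averaging the covariance of $\mathbf g_0$ over the orthogonal group gives

$$L^p\ge\Phi_p\Big(\frac v{2m}\mathbf I\Big)=\Big(\frac vm\Big)^{p/2}\frac{\Gamma(m+p/2)}{\Gamma(m)},$$

so $v\le v_p$. Scalar shrinkage then has error at most $Pv_p/(P+v_p)$. For $P>0$, equality is attained by $\sqrt{v_p/P}$ times an independent copy of $\mathbf w$, which is feasible. □

## 6 Examples

We illustrate the results in the scalar denoising model.

### 6.1 Diffuse Noise

Consider a planar or cubic array in an isotropic monochromatic wave field of the same dimension. Then $\nu$ is uniform on a sphere $\|\theta\|=k_0$, and we take $0<k_0<1/2$. The sphere has zero volume. It meets every proper affine subspace, and every nonzero translate of itself, in a set of zero surface measure. Thus the noise satisfies the hypotheses of both Theorem 4.1 and Corollary 4.2.

Under the average constraint with $p=4$, the limiting minimax MSE is $PL^2/(\sqrt2P+L^2)$. The linear minimax MSE is $PL^2/(P+L^2)$.

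Now impose the peak constraint, and add independent white sensor noise of variance $\sigma_0^2$. The white noise is the flat part. By Theorem 5.1, the limiting minimax MSE is that for white noise alone, and the white noise problem decouples across sensors. The limit is therefore exactly the minimax MSE for one complex number of modulus at most $L$ in noise of variance $\sigma_0^2$.

For $L=1$, $P=10$ and $\sigma_0^2=0.01$, this limit is below $0.01$. By Proposition 2.1, every linear estimator has worst-case MSE above $0.9$.

### 6.2 Directional and Fractal Noise

A broadband plane wave from a single direction, sampled in space and time, has a spectral density along a line segment. Its spectrum also has zero volume, but it is flat. By Theorem 5.1, the limiting minimax MSE under the peak constraint is positive.

For $d=1$, the limit is zero exactly when the spectrum is singular continuous, as it is for the Cantor measure. In all these cases the linear minimax MSE has the same value $PL^2/(P+L^2)$.

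These limits need not be approached quickly. When the finite covariance matrices are nonsingular, Proposition 2.1 and [5, Theorem 2.1] imply $R_N\ge c/\log N$ for some $c>0$.

## A Proof of Lemma 3.1

We use two results, valid in every finite abelian group.

* **Balog–Szemerédi–Gowers** [15, Section 2.5]. If $a_1+a_2=a_3+a_4$ has at least $c|A|^3$ solutions in $A$, then there is $A'\subset A$ with $|A'|\ge c'|A|$ and $|A'+A'|\le K|A'|$. Here $c'>0$ and $K$ depend only on $c$.
* **Green–Ruzsa** [16, Theorem 1.1]. If $|A'+A'|\le K|A'|$, then $A'$ lies in a set $\Pi=\{v_0+h+\sum_{i=1}^kl_iv_i: h\in G_0,\ 0\le l_i<n_i\}$, where $G_0$ is a subgroup and all the indicated sums are distinct. Both $k$ and $|\Pi|/|A'|$ are bounded in terms of $K$.

Suppose that the probability measure in the lemma exists, and normalize $\mu$ to have mass one. Restrict the measure to the set where the densities of its three pair marginals are at most $M$. For large $M\ge1$ we obtain a measure $\lambda$ of mass $\kappa>0$ whose pair marginals are at most $M\mu\times\mu$. Below, $c$ and $C$ denote positive constants that depend only on $d,M,\kappa$.

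*Discretization.* Partition $\mathbb T^d$ into cubes of side $1/q$, indexed by $G=(\mathbb Z/q\mathbb Z)^d$. Let $p_i$ and $\lambda_{ijk}$ be the masses of the cubes and of their triple products. Then

$$\lambda_{ijk}\le M\min\{p_ip_j,\,p_ip_k,\,p_jp_k\}. \tag{12}$$

Also $\lambda_{ijk}=0$ unless $i+j+k$ lies in a certain set $D\subset G$ with $|D|\le3^d$.

By (12), the triples with $p_k<\delta p_i$ have total mass at most $3^dM\delta\sum_{i,j}p_ip_j=3^dM\delta$. The same bound holds for the other five ordered pairs of indices. Choose $\delta=\kappa/(12\cdot3^dM)$. Then mass at least $\kappa/2$ lies on triples whose three values $p_i,p_j,p_k$ differ by factors of at most $1/\delta$.

Each such triple belongs to $A_l^3$ for some $l\ge0$, where
$$A_l=\{i:\delta^{l+2}<p_i\le\delta^l\}.$$
The masses $m_l=\sum_{i\in A_l}p_i$ sum to at most $2$. Hence $\lambda(A_l^3)\ge\kappa m_l/4>0$ for some $l$. Since (12) gives $\lambda(A_l^3)\le Mm_l^2$, we have $m_l\ge\kappa/(4M)$. For $A=A_l$ it follows that

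$$\lambda(A^3)\ge c,\qquad c/|A|\le p_i\le C/|A|\quad(i\in A).$$

*Additive structure.* By (12), at least $c|A|^2$ triples in $A^3$ have their sum in $D$. After changing $c$, that many have one fixed sum. The Cauchy–Schwarz inequality then gives at least $c|A|^3$ solutions of $a_1+a_2=a_3+a_4$ in $A$.

The two quoted results provide $A'\subset A\cap\Pi$ with $|A'|\ge c|A|$ and $|\Pi|\le C|A|$, where $\Pi$ has at most $C$ progression factors. Identify $i\in G$ with $i/q\in\mathbb T^d$. Let $\mu_q$ put mass $p_i$ at each $i\in A'$, and let $\pi_q$ be the uniform probability measure on $\Pi$. Then $\mu_q$ has mass at least $c$, and $\mu_q\le C\pi_q$.

Along a subsequence $q\to\infty$, both measures converge weakly. Since the full discretization of $\mu$ converges to $\mu$, the limits satisfy

$$0\ne\mu_\infty\le\mu,\qquad\mu_\infty\le C\pi_\infty. \tag{13}$$

*The limit is flat.* The measure $\pi_q$ is the convolution of a point mass, the Haar measure of a subgroup, and boundedly many uniform measures on progressions. Pass to a subsequence along which the number of factors is constant and each factor converges.

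The Fourier transform of the Haar factor is the indicator of a subgroup of $\mathbb Z^d$, and so is its limit. That factor therefore converges to the Haar measure of a closed subgroup.

Consider a progression $\{lv_q:0\le l<n_q\}$. If $n_q$ is bounded along a subsequence, the limit has finite support. Otherwise $n_q\to\infty$. Let $[a]\in(-1/2,1/2]$ denote $a$ modulo one. By a diagonal argument, we may assume that
$$n_q[t\cdot v_q]\to\ell(t)\in[-\infty,\infty]\qquad\text{for every }t\in\mathbb Z^d.$$
The set $\Lambda$ on which $\ell$ is finite is a subgroup, and $\ell$ is additive on it. Thus $\ell(t)=t\cdot v$ on $\Lambda$ for some $v\in\mathbb R^d$. Summing a geometric series gives

$$\frac1{n_q}\sum_{l<n_q}e(l\,t\cdot v_q)\longrightarrow 1_\Lambda(t)\int_0^1e(a\,t\cdot v)\,da .$$

So the limit is the Haar measure of a closed subgroup, convolved with the uniform measure on a segment.

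A closed subgroup of $\mathbb T^d$ is a finite union of cosets of a subtorus. Hence every limiting factor is a finite mixture of affine images of uniform measures on cubes, and so is their convolution $\pi_\infty$. Each such image is absolutely continuous with respect to an elementary flat measure. By (13), $\mu$ is not nowhere flat, a contradiction. □

## B Proof of the Converse in Theorem 4.3

Suppose that $\nu$ is not nowhere flat. For any $L>0$ we construct a stationary signal with $\|\mathbf u_t\|\le L$ that is not a function of $\mathbf u+\mathbf w$. The construction uses Shepp's observation [19] that a product measure with finite Fisher information is not singular to its small $\ell_2$ translates.

*Choice of frequencies.* Cover the relevant affine subspace by small cubes and reparametrize one of them. We obtain a map $\zeta\mapsto\theta_0+\mathbf M\zeta$ that is one-to-one from $[-1/4,1/4]^k$ into $\mathbb T^d$. We also obtain a set $S$ of positive measure in this cube such that the image of Lebesgue measure on $S$ has a bounded density with respect to $\nu$. For $k=0$, the integrals and sums below have a single term.

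The matrix $d\mathbf C/d\nu$ has trace one. Hence one of its columns, evaluated at $\theta_0+\mathbf M\zeta$, is a bounded function $\mathbf v(\zeta)$ that does not vanish almost everywhere on $S$.

*The signal.* Let $\varphi(r)=\int\hat\varphi(\zeta)e(\zeta\cdot r)\,d\zeta$, where $\hat\varphi$ is smooth, supported in $(-1/2,1/2)^k$, and equal to one on $[-1/4,1/4]^k$. Let $\boldsymbol\epsilon_j\in\mathbb C^n$, $j\in\mathbb Z^k$, be independent, with a common density whose square root is smooth, radial and compactly supported. Let $a$ be independent and uniform on $[0,1)^k$. Define

$$\mathbf u_t=e(t\cdot\theta_0)\sum_{j\in\mathbb Z^k}\boldsymbol\epsilon_j\,\varphi(\mathbf M^Tt+a-j).$$

A shift of $t$ translates $a$ modulo one, relabels the $\boldsymbol\epsilon_j$, and rotates them by a common phase. So $\mathbf u$ is stationary. Since $\varphi$ decays rapidly, $\|\mathbf u_t\|\le L$ when the support of the density is small enough.

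*An undetectable change.* Fix $a$, and put $\mathbf c_j=\eta\int_S\mathbf v(\zeta)e(\zeta\cdot j)\,d\zeta$ with $\eta>0$. This sequence is square summable. Replacing $\boldsymbol\epsilon$ by $\boldsymbol\epsilon+\mathbf c$ adds to $\mathbf u$ the array

$$\mathbf h_t=\eta\int_Se\big(t\cdot(\theta_0+\mathbf M\zeta)\big)\,e(\zeta\cdot a)\,\mathbf v(\zeta)\,d\zeta .$$

This array is nonzero, by uniqueness of Fourier coefficients. It has the form $\int e(t\cdot\theta)\,d\mathbf C(\theta)\,\mathbf q(\theta)$ with $\mathbf q$ bounded, so it is a Cameron–Martin translation of $\mathbf w$.

The Hellinger affinity of the laws of $\boldsymbol\epsilon_j$ and $\boldsymbol\epsilon_j+\mathbf c_j$ is at least $1-K\|\mathbf c_j\|^2$, for a constant $K$. For small $\eta$, the product of these affinities is positive. Hence the laws of $(\boldsymbol\epsilon,\mathbf w)$ and $(\boldsymbol\epsilon+\mathbf c,\mathbf w-\mathbf h)$ are not mutually singular.

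Suppose that $\mathbf u=\Psi(\mathbf u+\mathbf w)$ almost surely. Then, for almost every $a$, this identity holds with positive probability at both $(\boldsymbol\epsilon,\mathbf w)$ and $(\boldsymbol\epsilon+\mathbf c,\mathbf w-\mathbf h)$. These two points give the same observation, while their signals differ by $\mathbf h\ne0$. This is a contradiction. □

## C Proof of Lemma 5.1

*Upper bounds.* Let $f$ range over the bounded continuous $\mathbb C^m$-valued functions of finitely many outputs. Put
$$\ell_f(\mathbf x,\Delta)=E_{\mathbf w}\|f(\mathbf y)-\mathbf x_0\|^2.$$
This function is continuous in the product topology and is at most $2\sup\|f\|^2+2\|\mathbf x_0\|^2$.

The sets $\mathcal P$ and $\mathcal P_p$ are convex and weakly compact. The integral $\int\ell_f\,d\pi$ is affine and continuous in $\pi$; on $\mathcal P_p$, continuity follows from uniform integrability, since $p>2$. The integral is convex and sup-norm continuous in $f$, and its infimum over $f$ is $\operatorname{mmse}(\pi)$. By Sion's minimax theorem [20], for every $\varepsilon>0$ there is one $f$ with

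$$\int\ell_f\,d\pi\le\sup\operatorname{mmse}+\varepsilon\qquad\text{for all }\pi\text{ in the relevant set}. \tag{14}$$

Use the translates of $f$ at all sites whose window lies in $B_N$, and estimate by zero at the other sites. The latter form a fraction $O(1/N)$ of $B_N$. By Hölder's inequality, they contribute $o(1)$ to the risk.

For each $N$, take any feasible $(\mathbf x^N,\Delta^N)$. Under the average constraint, set $\mathbf x^N=0$ outside $B_N$. Let $\pi_N$ be the law of this pair after a uniformly random shift by $t\in B_N$. The risk at $(\mathbf x^N,\Delta^N)$ is at most $\int\ell_f\,d\pi_N+o(1)$.

The laws $\pi_N$ are tight, and their weak limits belong to $\mathcal P$ or $\mathcal P_p$, respectively. The integrals of $\ell_f$ converge along convergent subsequences, again by uniform integrability. The upper bounds now follow from (14).

*Lower bounds.* Under a stationary prior $\pi$, every estimator based on $B_N$ has average MSE at least $\operatorname{mmse}(\pi)$. A prior in $\mathcal P$ is carried by the feasible set, so $R_N\ge\operatorname{mmse}(\pi)$.

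Now let $\pi$ be ergodic with $E\|\mathbf x_0\|^p<L^p$. By the ergodic theorem, the event $F_N$ that the average constraint fails has probability tending to zero. Projecting an estimator onto the ball $N^{-d}\sum_t\|\hat{\mathbf x}_t\|^2\le L^2$ does not increase its loss at feasible inputs. Therefore

$$\operatorname{mmse}(\pi)\le R_{N,p}+2E\Big[1_{F_N}\Big(L^2+N^{-d}\sum_{t\in B_N}\|\mathbf x_t\|^2\Big)\Big].$$

The factor multiplying $1_{F_N}$ is bounded in $L^{p/2}$, so the last term tends to zero. □
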